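# A short proof that maximal state sequences in imprecise hidden Markov models can be listed efficiently

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Bock and de Cooman showed that the maximal state sequences of an imprecise hidden Markov model under epistemic irrelevance can be computed exactly, in time quadratic in the length $n$ of the chain, cubic in the number $N$ of states, and essentially linear in the number $M$ of such sequences. We give a short proof of this result. It rests on a single test that recognises the initial segments of maximal sequences. One depth-first search then lists all of them in $O(nN^3+nNM)$ operations, which also improves the original bound. The local models are general coherent lower previsions, and their lower probabilities may be zero. The correctness theorems for the original algorithm follow from the same test.

## 1. Introduction

A hidden Markov model describes a chain of states that can be observed only through their outputs. When its probabilities are precise, Viterbi's algorithm [10] finds a most probable state sequence. In an imprecise hidden Markov model (iHMM), they are replaced by sets of probabilities. Two sequences may then be incomparable, and one asks for all the undominated, or *maximal*, ones.

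De Bock and de Cooman solved this problem under epistemic irrelevance with their EstiHMM algorithm [2, 3, 4]. They derive a Principle of Optimality, use it to build candidate sets for every tail of the chain, and prune the trees that store these sets. Separate arguments show that the pruning is correct and meets no dead ends. Related inference problems for iHMMs are treated in Refs. [5, 8].

We show that the candidate sets, and the recursion between them, can be dispensed with. A sequence is maximal exactly when each of its tails clears a threshold, and a tail of greatest upper weight always clears its threshold. To decide whether an initial segment can be extended to a maximal sequence, it therefore suffices to try one extension.

After recalling coherent lower previsions in Section 2, we describe the model in Section 3 and compare pairs of sequences in Section 4. Section 5 contains the test for initial segments, and Section 6 the resulting algorithm. In Section 7 we state the main theorem and recover the theorems about EstiHMM.

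Several ingredients are taken from Ref. [3]: the recursion behind our Lemma 1, the statement of our Theorem 2 and, up to normalisation, the tables and thresholds. Completions of greatest upper weight occur there too, in Lemmas 9 and 10, where they serve to analyse the candidate sets. Depth-first search pruned by an optimal value-to-go is the method of Byers and Waterman [1] for listing near-optimal paths. Our contribution is the test that imposes all the thresholds at once, together with a shorter proof of Theorem 2. Theorem numbers and detailed comparisons refer to the arXiv text [3]; the journal version [4] announces the same complexity.

All proofs are collected in Appendix A. They use none of the results of Ref. [3].

## 2. A reminder on coherent lower previsions

A *gamble* is a real-valued function on a finite set. A *coherent lower prevision* is a functional
$$\underline P(f)=\min_{p\in\mathcal M}\sum_b p(b)f(b),$$
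where $\mathcal M$, its *credal set*, is a non-empty closed convex set of mass functions [11]. It is monotone, continuous, superadditive and non-negatively homogeneous. The corresponding upper prevision is $\overline P(f)=-\underline P(-f)$.

We write $\mathbb I_b$ for the indicator of $\{b\}$. Its lower and upper previsions are the lower and upper probabilities of $b$. For real $r$, let $[\underline m,\overline m]\odot r$ be $\underline m\,r$ if $r\ge0$ and $\overline m\,r$ if $r<0$. Then
$$\underline P(r\,\mathbb I_b)=[\underline P(\mathbb I_b),\overline P(\mathbb I_b)]\odot r.\tag{1}$$

The *independent natural extension* $\underline S\otimes\underline P$ of two coherent lower previsions is their smallest independent product. All we need to know is that it is coherent and factorises:
$$(\underline S\otimes\underline P)(gh)=\underline S\big(g\,\underline P(h)\big)\tag{2}$$
for every non-negative gamble $g$ on the first space and every gamble $h$ on the second. See Ref. [7], or Section 3.1 of Ref. [6].

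## 3. Basic notions

### 3.1. Local models

For $k=1,\dots,n$, the state and the output at time $k$ take values in finite sets $\mathcal X_k$ and $\mathcal O_k$. We add a dummy set $\mathcal X_0=\{x_0\}$ and let every state sequence start from $x_0$. The iHMM is specified by coherent lower previsions of two kinds:

- a transition model $\underline Q_k(\cdot|a)$ on $\mathcal X_k$, for each $a\in\mathcal X_{k-1}$;
- an emission model $\underline S_k(\cdot|b)$ on $\mathcal O_k$, for each $b\in\mathcal X_k$.

Fix the observed outputs $o=o_{1:n}$. Let $\underline q_k(b|a)$ and $\overline q_k(b|a)$ be the lower and upper probabilities of the transition from $a$ to $b$. Let $\underline s_k(b)$ and $\overline s_k(b)$ be those of emitting $o_k$ from $b$. As in Ref. [3], *all these upper probabilities are assumed to be positive*. The lower ones may vanish.

### 3.2. The joint model

Under epistemic irrelevance, the joint model [3, 6] is $\underline P=\underline P_1(\cdot|x_0)$, where $\underline P_k(\cdot|a)$ is the coherent lower prevision on $\mathcal X_{k:n}\times\mathcal O_{k:n}$ defined recursively by
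$$\underline P_k(h|a)=\underline Q_k\Big(b\mapsto\big(\underline S_k(\cdot|b)\otimes\underline P_{k+1}(\cdot|b)\big)\big(h(b,\cdot)\big)\,\Big|\,a\Big).$$
For $k=n$, the product is read as $\underline S_n(\cdot|b)$.

Since the outputs are fixed, we put $R_k(f|a)=\underline P_k(\mathbb I_{o_{k:n}}f|a)$ for gambles $f$ on $\mathcal X_{k:n}$, and $R_{n+1}(r|a)=r$ for real $r$. We abbreviate $R_1(\cdot|x_0)$ to $R$. These functionals are again monotone, continuous, superadditive and non-negatively homogeneous. By Equations (1) and (2),
$$R_k(f|a)=\underline Q_k\Big(b\mapsto[\underline s_k(b),\overline s_k(b)]\odot R_{k+1}\big(f(b,\cdot)|b\big)\,\Big|\,a\Big).\tag{3}$$

### 3.3. Lower and upper weights

Give each step the lower and upper weights
$$\ell_k(a,b)=\underline q_k(b|a)\,\underline s_k(b),\qquad u_k(a,b)=\overline q_k(b|a)\,\overline s_k(b)>0.$$
For a sequence $x$, let $\ell_{k:m}(x)=\prod_{i=k}^m\ell_i(x_{i-1},x_i)$, and define $u_{k:m}(x)$ likewise. Empty products equal $1$.

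For any $b\in\mathcal X_k$ and any gamble $g$ on $\mathcal X_{k+1:n}$, Equations (3) and (1) give
$$R_k(\mathbb I_b\,g|a)=[\ell_k(a,b),u_k(a,b)]\odot R_{k+1}(g|b).\tag{4}$$
Iterating this, we get
$$R_k(\mathbb I_{x_{k:n}}|x_{k-1})=\ell_{k:n}(x),\qquad R_k(-\mathbb I_{x_{k:n}}|x_{k-1})=-u_{k:n}(x).\tag{5}$$

Finally, let $L_k(a)$ and $U_k(a)$ be the greatest values of $\ell_{k+1:n}(x)$ and $u_{k+1:n}(x)$ subject to $x_k=a$. They satisfy Viterbi's recursion: $L_n=U_n=1$ and
$$L_{k-1}(a)=\max_b\ell_k(a,b)L_k(b),\qquad U_{k-1}(a)=\max_bu_k(a,b)U_k(b).\tag{6}$$

## 4. Comparing state sequences

### 4.1. The first difference

Two sequences are compared by a single local model, at the first time they differ.

**Lemma 1.** *Suppose that $x$ and $y$ first differ at time $k$. Put $\alpha=\overline s_k(x_k)u_{k+1:n}(x)$ and $\beta=\underline s_k(y_k)\ell_{k+1:n}(y)$. Then for all $\mu\ge0$,*
$$R(\mathbb I_y-\mu\mathbb I_x)=[\ell_{1:k-1}(x),u_{1:k-1}(x)]\odot\underline Q_k(\beta\,\mathbb I_{y_k}-\mu\alpha\,\mathbb I_{x_k}|x_{k-1}).$$

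### 4.2. Maximal state sequences

We update the joint model by *regular extension*:
$$\underline P(f|o)=\max\{\mu\in\mathbb R:R(f-\mu)\ge0\}.$$
The maximum exists because $R(f-\mu)$ is continuous in $\mu$, non-negative for $\mu\le\min f$ and, by Equation (5), negative for $\mu>\max f$. A sequence $y$ *dominates* $x$ if $\underline P(\mathbb I_y-\mathbb I_x|o)>0$, and $x$ is *maximal* if no sequence dominates it.

If $\mathcal X_1=\{a\}$, Equation (4) shows that $R(g)\ge0$ if and only if $R_2(g|a)\ge0$. Deleting the first step then leaves the updated model unchanged. Unless there is only one sequence altogether, we may therefore assume that $|\mathcal X_1|\ge2$.

**Theorem 2.** *If $|\mathcal X_1|\ge2$, then for all sequences $x$ and $y$, the numbers $\underline P(\mathbb I_y-\mathbb I_x|o)$ and $R(\mathbb I_y-\mathbb I_x)$ are both positive, both zero or both negative.*

The hypothesis is used tacitly in Ref. [3]. It is needed: if $\mathcal X_1=\{a\}$ and $\underline s_1(a)=0$, then $R$ is never positive, whereas the updated model can be.

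By Theorem 2, the set of maximal sequences is
$$\operatorname{opt}=\{x:R(\mathbb I_y-\mathbb I_x)\le0\text{ for all }y\}.\tag{7}$$
Any other coherent updating rule gives the same set. Indeed, such a rule never exceeds regular extension, and agrees with it when $R(1)=\underline P(\mathbb I_o)>0$ [9]. When $R(1)=0$, monotonicity and Equation (7) show that there is no dominance even under regular extension.

From here on we work with Equation (7), and need no assumption on the sizes of the state sets.

## 5. A test for initial segments

For $a\in\mathcal X_{k-1}$ and distinct $b,c\in\mathcal X_k$, consider the local threshold
$$\theta_k(b,c|a)=\min\{\lambda\ge0:\underline Q_k(\mathbb I_c-\lambda\mathbb I_b|a)\le0\}.$$
This minimum exists, and for all $\alpha,\beta\ge0$,
$$\underline Q_k(\beta\,\mathbb I_c-\alpha\,\mathbb I_b|a)\le0\iff\alpha\ge\beta\,\theta_k(b,c|a).\tag{8}$$
We combine the competitors $c$ into the single threshold
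$$t_k(a,b)=\overline q_k(b|a)\max_{c\ne b}\theta_k(b,c|a)\,\underline s_k(c)\,L_k(c),\tag{9}$$
where an empty maximum is $0$. It never exceeds the best upper weight available from $a$:
$$t_k(a,b)\le U_{k-1}(a).\tag{10}$$
This inequality is what allows us to ignore all thresholds beyond the end of an initial segment.

**Theorem 3 (Initial segments).** *Let $0\le m\le n$. Then $x_{1:m}$ is an initial segment of an element of $\operatorname{opt}$ if and only if*
$$u_{k:m}(x)\,U_m(x_m)\ge t_k(x_{k-1},x_k)\quad\text{for all }k\in\{1,\dots,m\}\text{ with }\ell_{1:k-1}(x)>0.\tag{11}$$

For $m=n$ this characterises $\operatorname{opt}$, and for $m=0$ it says that $\operatorname{opt}$ is non-empty.

## 6. An algorithm for listing maximal state sequences

After division by $u_{k:m}(x)$, all the inequalities in (11) are lower bounds on the same number $U_m(x_m)$. We need only remember the largest bound $r$, along with a bit $\sigma$ that records whether the lower weight is still positive.

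First compute the tables $L$, $U$ and $t$ from Equations (6) and (9). Then call the following procedure on the empty segment, with $r=0$ and $\sigma=1$.

> **Visit**$(x_{1:m},r,\sigma)$
>
> If $m=n$, output $x_{1:n}$ and return. Otherwise, for each $b\in\mathcal X_{m+1}$:
>
> 1. Set $r'=\max\{r,\ \sigma\,t_{m+1}(x_m,b)\}\,/\,u_{m+1}(x_m,b)$.
> 2. Set $\sigma'=\sigma$ if $\ell_{m+1}(x_m,b)>0$, and $\sigma'=0$ otherwise.
> 3. If $r'\le U_{m+1}(b)$, call **Visit**$((x_{1:m},b),r',\sigma')$.

## 7. Correctness and complexity

### 7.1. The main theorem

Let $N=\max_k|\mathcal X_k|$ and $M=|\operatorname{opt}|$. We use the cost model of Ref. [3]: arithmetic operations, comparisons, and evaluations of a local probability or a local threshold $\theta_k$ each have unit cost.

**Theorem 4.** *The algorithm outputs every maximal state sequence exactly once, and nothing else. After $O(nN^3)$ preparatory operations, it uses $O(nN)$ operations before the first output, between consecutive outputs, and after the last. Its total cost is therefore $O(nN^3+nNM)$.*

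### 7.2. Comparison with EstiHMM

Theorem 3 also accounts for the original algorithm. For $x_{k-1}=a$, let $\operatorname{opt}_k(a)$ be the set of tails $x_{k:n}$ defined by Equation (7), with $R_k(\cdot|a)$ in place of $R$. Let $\operatorname{cand}_k(a)$ consist of the tails for which $k=n$, or $\ell_k(a,x_k)=0$, or $x_{k+1:n}\in\operatorname{opt}_{k+1}(x_k)$.

The *optimal tree construction* of Ref. [3] grows segments $x_{k:m}$ one state at a time. With denominators cleared, its rule is to keep a segment when

- (i) it begins some element of $\operatorname{cand}_k(a)$, which is automatic for $m=k$; and
- (ii) $u_{k:m}(x)\,U_m(x_m)\ge t_k(a,x_k)$.

**Corollary 5.** *We have $\emptyset\ne\operatorname{opt}_k(a)\subseteq\operatorname{cand}_k(a)$, and the construction keeps exactly the initial segments of elements of $\operatorname{opt}_k(a)$. In particular, it returns $\operatorname{opt}_k(a)$, and every incomplete segment that it keeps has an extension that it keeps.*

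These are Theorems 3, 4 and 5 of Ref. [3]. EstiHMM builds all the sets $\operatorname{opt}_k(a)$ and, as its authors note, its cost at each stage is linear in the size of the set being built. This size can be much larger than $M$.

**Example 1.** Take states and outputs in $\{0,1\}$, and observe only zeros. Let the precise probability of emitting $0$ be $4/5$ in state $0$ and $1/5$ in state $1$. Let the initial model and the transitions from $0$ be precise and uniform, and allow every mass function for the transitions from $1$.

The all-zero sequence $y$ has $\ell_{1:n}(y)=(2/5)^n$. Relative to $2/5$, the upper weights of entering, staying in and leaving state $1$ are $1/4$, $1/2$ and $2$. Hence $u_{1:n}(x)\le\frac12(2/5)^n$ for every $x\ne y$. Superadditivity and Equation (5) give $R(\mathbb I_y-\mathbb I_x)>0$, so $M=1$.

On the other hand, every tail that leaves from state $1$ has lower weight zero, so none of these tails dominates another. Thus $\operatorname{opt}_2(1)$ has $2^{n-1}$ elements. The algorithm of Ref. [3] constructs all of them, whereas ours finishes in $O(n)$ operations. ♦

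## 8. Conclusions

Both the correctness and the efficiency of state sequence estimation in an iHMM come down to the comparison at the first difference and the inequality $t_k(a,b)\le U_{k-1}(a)$. Together they identify the initial segments of maximal sequences, so that a single search suffices. Its cost is linear in the length of the chain for each sequence returned, and does not depend on the number of maximal tails.

## Appendix A. Proofs of the results

*Proof of Lemma 1.* Apply Equation (4) to each of the $k-1$ common states. This gives
$$R(\mathbb I_y-\mu\mathbb I_x)=[\ell_{1:k-1}(x),u_{1:k-1}(x)]\odot R_k(\mathbb I_{y_{k:n}}-\mu\mathbb I_{x_{k:n}}|x_{k-1}).$$
Expand the last term by Equation (3). By Equation (5), the gamble passed to $\underline Q_k$ equals $\beta$ at $y_k$, equals $-\mu\alpha$ at $x_k$, and vanishes elsewhere. ∎

*Proof of Theorem 2.* Let $f=\mathbb I_y-\mathbb I_x$. By monotonicity, $\underline P(f|o)\ge0$ if and only if $R(f)\ge0$. By continuity, $R(f)>0$ implies $\underline P(f|o)>0$. It remains to show that if $R(f-\mu)\ge0$ for some $\mu>0$, then $R(f)>0$.

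Take any sequence $z$ with $z_1\ne y_1$. Since $f-\mu\le\mathbb I_y-\mu\mathbb I_z$, Lemma 1 with $k=1$ gives
$$\beta\,p(y_1)\ge\mu\,\alpha_z\,p(z_1)$$
for every $p$ in the credal set of $\underline Q_1(\cdot|x_0)$. Here $\beta=\underline s_1(y_1)\ell_{2:n}(y)$ and $\alpha_z=\overline s_1(z_1)u_{2:n}(z)>0$.

Some $p$ has $p(z_1)>0$, so $\beta>0$. No $p$ has $p(y_1)=0$, because it would then vanish at every $z_1\ne y_1$ as well. Hence $\ell_{1:n}(y)=\underline q_1(y_1|x_0)\beta>0$. Since $f\ge(f-\mu)+\mu\mathbb I_y$, we conclude that
$$R(f)\ge R(f-\mu)+\mu\,\ell_{1:n}(y)>0.\qquad∎$$

*Proof of Equations (8) and (10).* The map $\lambda\mapsto\underline Q_k(\mathbb I_c-\lambda\mathbb I_b|a)$ is continuous and non-increasing. It is non-positive at $\lambda=\overline q_k(c|a)/\overline q_k(b|a)$, as we see by taking a mass function in the credal set with $p(b)=\overline q_k(b|a)$. So $\theta_k(b,c|a)$ exists, and
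$$\overline q_k(b|a)\,\theta_k(b,c|a)\le\overline q_k(c|a).$$
Equation (8) follows by homogeneity if $\beta>0$, and both its sides are true if $\beta=0$. The displayed inequality, together with $\underline s_k\le\overline s_k$ and $L_k\le U_k$, gives $t_k(a,b)\le\max_cu_k(a,c)U_k(c)=U_{k-1}(a)$. ∎

*Proof of Theorem 3.* Suppose that $y$ first differs from $x$ at time $k$. By Lemma 1 and Equation (8), $R(\mathbb I_y-\mathbb I_x)>0$ if and only if $\ell_{1:k-1}(x)>0$ and
$$\overline s_k(x_k)\,u_{k+1:n}(x)<\theta_k(x_k,y_k|x_{k-1})\,\underline s_k(y_k)\,\ell_{k+1:n}(y).$$
Multiply by $\overline q_k(x_k|x_{k-1})$ and maximise the right-hand side over all such $y$. We find that $x\in\operatorname{opt}$ if and only if
$$u_{k:n}(x)\ge t_k(x_{k-1},x_k)\quad\text{for all }k\in\{1,\dots,n\}\text{ with }\ell_{1:k-1}(x)>0.\tag{12}$$

If $x_{1:m}$ has an extension satisfying (12), then it satisfies (11), because $u_{m+1:n}(x)\le U_m(x_m)$.

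Conversely, suppose that $x_{1:m}$ satisfies (11). Extend it by choosing, at each step, a state that attains the maximum for $U$ in Equation (6). For $k\le m$ we then have $u_{k:n}(x)=u_{k:m}(x)U_m(x_m)$, so the inequality required in (12) is the one in (11). For $k>m$ we have $u_{k:n}(x)=U_{k-1}(x_{k-1})$, so it follows from (10). ∎

*Proof of Theorem 4.* By induction on $m$, the values computed for a segment $x_{1:m}$ are as follows: $\sigma=1$ if and only if $\ell_{1:m}(x)>0$, and
$$r=\max\left\{\frac{t_k(x_{k-1},x_k)}{u_{k:m}(x)}:1\le k\le m,\ \ell_{1:k-1}(x)>0\right\}.$$
The test in step 3 is therefore condition (11). By Theorem 3, the procedure is called exactly once on each initial segment of an element of $\operatorname{opt}$, and on nothing else. This proves correctness.

The tables $L$ and $U$ cost $O(nN^2)$ operations, and $t$ costs $O(nN^3)$. We keep the current segment in a single array, so a call costs $O(N)$ apart from its subcalls, and an output costs $O(n)$. Every call produces an output before it returns. Hence at most $n+1$ calls return, and at most $n+1$ are opened, before the first output, between consecutive outputs, or after the last. Each of these periods costs $O(nN)$. ∎

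*Proof of Corollary 5.* Apply Theorem 3 to the chain that starts from $x_{k-1}=a$. Its tables are the corresponding parts of $U$ and $t$. Thus $\operatorname{opt}_k(a)$ is non-empty, and it is described by the conditions
$$\ell_{k:j-1}(x)>0\ \Rightarrow\ u_{j:n}(x)\ge t_j(x_{j-1},x_j),\qquad j=k,\dots,n.$$
The conditions with $j>k$ describe $\operatorname{cand}_k(a)$: they are void if $k=n$ or $\ell_k(a,x_k)=0$, and otherwise they say that $x_{k+1:n}\in\operatorname{opt}_{k+1}(x_k)$. This proves the inclusion.

Since $u_{m+1:n}(x)\le U_m(x_m)$, every initial segment of an element of $\operatorname{opt}_k(a)$ satisfies (i) and (ii). Conversely, by the same inequality, (i) implies the conditions (11) of this chain at the times $k+1,\dots,m$, while (ii) is the condition at time $k$. By Theorem 3, every segment that is kept begins an element of $\operatorname{opt}_k(a)$. ∎
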